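\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\nc}{nc}
\DeclareMathOperator{\dc}{dc}
\DeclareMathOperator{\jsc}{sc}

\begin{document}
\title{Voltage in a flat, globally electroneutral electrolyte: a short proof of the exact solution and of its uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a small cellular compartment, part of the negative charge is immobile, and the mobile ions need not balance each other at every point. Tricot, Sokolov and Holcman studied the resulting steady voltage for two ionic species of equal valence. In flat geometry, they expressed the voltage and the numbers of ions through Jacobian elliptic functions, and stated that the numbers of ions determine exactly one solution. We give here a short proof of this one-dimensional result, for any number of cations and any number of mobile anions not exceeding it. The sum and the difference of the square roots of the concentrations, together with the electric field, obey the equations of the Euler top, which gives the explicit formulas. When the field is taken as the variable, existence and uniqueness reduce to one scalar equation, whose monotonicity can be read from an integrand. The proof uses neither tables of elliptic integrals nor the calculus of variations. We also recover the limiting laws for the voltage drop, with their conditions of validity.
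\end{abstract}

\section{Introduction}
The cytoplasm of a neuron contains many more mobile cations than mobile anions. The balance is carried by proteins and other large molecules, which hardly move on the time scale of ionic diffusion \cite{Hille}. To find the voltage that this separation produces, Tricot, Sokolov and Holcman \cite{TSH} studied the Poisson-Nernst-Planck (PNP) equations in a closed domain that faces a fixed negative charge and is neutral as a whole. Their main result is the complete solution in dimension one. It consists of the voltage profile with its range of validity, formulas for the numbers of ions, and the statement that these formulas can be inverted in exactly one way. They obtain the first two by reducing an elliptic integral to normal form, inverting it and integrating the outcome. The last one is stated in \cite{TSH} without proof.

For an electrolyte in contact with a reservoir, the profile is classical in the theory of two charged plates \cite{VO,NP,BB}. The forms closest to the present one are those of Tamashiro and Schiessel \cite{TS} and of Torres, van Roij and T\'ellez \cite{TRT}, who also proceed by reduction and inversion. A reservoir leaves one unknown constant, which can be studied through the length of the orbit, or time map \cite{HL}.

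In a closed domain there are two unknown constants, each tied to the solution by an integral. Existence and uniqueness for such charge-conserving equations are known under several boundary conditions. The standard proof minimizes a convex functional on a Sobolev space \cite{Lee,LYZ,LL}. It covers general domains and any number of species, but it requires a coercivity estimate, weak compactness and a regularity argument, and it is separate from the computation of the explicit solution.

In this note, we prove all three parts of the one-dimensional result with a single change of unknowns. It turns the steady equation into the Euler top, a link that is familiar from the relation between the Toda lattice and Nahm's equations \cite{Sutcliffe,Ward}. The integration of the top is classical (see \cite{FU}), and so is the elimination of the concentrations in favor of the field \cite{Bass}. Our contribution is to notice that these unknowns separate the two constraints. For a given fixed charge, the width of the electrolyte decreases with each of two parameters, while the number of ions increases with the first and decreases with the second. Existence and uniqueness then follow together from the intermediate value theorem.

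Section~\ref{s:model} recalls the model. In section~\ref{s:flat}, we state the result and deduce the limiting laws for the voltage drop, which are collected in table~\ref{t:sum}. The proof of the result is given in full in section~\ref{s:app} and relies on none of the works cited above. We do not treat the partial results of \cite{TSH} in dimension two or the simulations in dimension three.

\section{Model of a closed electrolyte facing a fixed charge}\label{s:model}
We use the normalized geometry of \cite{TSH}. The segment $[0,a]$, with $a<1$, carries $N$ fixed negative charges and cannot be entered. The segment $[a,1]$, of width $L=1-a$, contains $n^+$ cations and $n^-$ anions of the same valence. Global electroneutrality reads
\begin{equation}\label{neutral}
n^+=n^-+N,\qquad n^-\ge0,\quad N\ge0.
\end{equation}
We assume $n^+>0$, since otherwise there is no charge and the voltage vanishes.

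\subsection{The Poisson-Nernst-Planck equations in a slab}
Let $u$ be the voltage in units of $k_BT/ze$ and let $\rho_\pm$ be the ionic densities. On $[a,1]$,
\[
\partial_t\rho_\pm=D\,\partial_x\left(\partial_x\rho_\pm\pm\rho_\pm\partial_xu\right),
\qquad
\partial_x^2u=\lambda(\rho_--\rho_+),
\]
where $D$ is the diffusion coefficient and $\lambda>0$ is the coupling constant, written $\lambda_d$ in \cite{TSH}. No ion crosses either end. By neutrality the field vanishes at $x=1$, where we also place the zero of the voltage.

\subsection{The steady-state problem}
At steady state both fluxes vanish, so that $\lambda\rho_-=Ie^{u}$ and $\lambda\rho_+=Je^{-u}$. The constants $I\ge0$ and $J>0$ are the anionic and cationic strengths ($I_\lambda$ and $J_\lambda$ in \cite{TSH}). We thus look for $(I,J)$ and $u\in C^2[a,1]$ such that
\begin{equation}\label{ode}
u''=Ie^{u}-Je^{-u},\qquad u(1)=u'(1)=0,
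\end{equation}
and
\begin{equation}\label{mass}
I\int_a^1e^{u}\,dx=\lambda n^-,\qquad J\int_a^1e^{-u}\,dx=\lambda n^+.
\end{equation}
We first solve eq.~\eqref{ode} for arbitrary strengths and then impose eq.~\eqref{mass}.

\section{Steady state in flat geometry}\label{s:flat}
For $I\ge0$ and $J>0$, we set
\[
\alpha=\frac{\sqrt J+\sqrt I}{\sqrt2},\qquad
\beta=\frac{\sqrt J-\sqrt I}{\sqrt2},\qquad
k'=\frac\beta\alpha,\qquad
k=\sqrt{1-k'^2}=\frac{2\sqrt[4]{IJ}}{\sqrt I+\sqrt J},
\]
and $u_a=\alpha(a-1)=-\alpha L$. Note that $k'$ carries the sign of $J-I$. The Jacobian functions and the elliptic integrals $K$ and $E$ all have modulus $k$. They are defined in appendix~\ref{a:jac}, with $K=\infty$ for $k=1$. The result has three parts.

\medskip\noindent\textbf{(A) Voltage profile.} {\itshape The solution of eq.~\eqref{ode} is
\begin{equation}\label{profile}
u(x)=-2\ln\left(\frac{\sqrt I+\sqrt J}{2\sqrt J}\Bigl(\dc\bigl(\alpha(x-1)\bigr)+k'\nc\bigl(\alpha(x-1)\bigr)\Bigr)\right),
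\end{equation}
and its maximal interval is $|x-1|<K/\alpha$. It is therefore defined on $[a,1]$ if and only if
\begin{equation}\label{adm}
\sqrt I+\sqrt J<\frac{\sqrt2\,K}{1-a}.
\end{equation}
If $I<J$ and equality holds in \eqref{adm}, then $u(x)=2\ln\bigl(\sqrt{J/2}\,(x-a)\bigr)+o(1)$ as $x\downarrow a$, and the number of cations is infinite.}

\medskip\noindent\textbf{(B) Numbers of ions.} {\itshape Under condition \eqref{adm}, the integrals in eq.~\eqref{mass} are
\begin{equation}\label{numbers}
\lambda n^\pm=\frac\alpha2\bigl(f(u_a)\mp k'g(u_a)\bigr),
\qquad\text{so that}\qquad
\lambda(n^+-n^-)=2\beta\jsc(\alpha L),
\end{equation}
where $f(s)=2E(s)-(2-k^2)s-2\sn(s)\dc(s)$ and $g(s)=2\jsc(s)$.}

\medskip\noindent\textbf{(C) Existence and uniqueness.} {\itshape For all $n^+>0$ and $0\le n^-\le n^+$, exactly one pair $(I,J)$ satisfies \eqref{adm} and \eqref{numbers}. Hence problem \eqref{ode}--\eqref{mass} has exactly one solution. It satisfies $I\le J$, with equality if and only if $N=0$.}

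\medskip
These statements are proved in appendices~\ref{a:A}, \ref{a:B} and \ref{a:C}. Each one follows from the fact that the quantities
\[
X=\frac{\sqrt{\lambda\rho_+}+\sqrt{\lambda\rho_-}}{\sqrt2},\qquad
Y=\frac{\sqrt{\lambda\rho_+}-\sqrt{\lambda\rho_-}}{\sqrt2},\qquad
Z=\frac{u'}2
\]
satisfy $X'=-YZ$, $Y'=-XZ$ and $Z'=-XY$. Up to scaling, these are the rules for differentiating $\dc$, $\nc$ and $\jsc$.

\subsection{Expressions for the potential difference $u(1)-u(a)$}\label{s:lim}
We now deduce the limiting laws for $U=u(1)-u(a)$, where $u$ is the solution given by (C). The parameters $a$ and $\lambda$ are fixed. Since $\dc^2-1=k'^2\jsc^2$, eq.~\eqref{profile} gives
\begin{equation}\label{drop}
2\bigl(e^{U/2}-1\bigr)=\frac{2k'}{1+k'}\left(\frac{k'\jsc^2(u_a)}{1+\dc(u_a)}+\nc(u_a)-1\right).
\end{equation}
It also gives $u\le0$, because $k'\ge0$ and $\dc,\nc\ge1$. By eq.~\eqref{mass}, it follows that
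\begin{equation}\label{squeeze}
\lambda n^-\le IL\le JL\le\lambda n^+.
\end{equation}

\subsubsection{Case $n^-=0$}
Here $I=0$, $k=0$ and $K=\pi/2$, so that $\jsc=\tan$ and $\dc=\nc=1/\cos$. Thus $\sqrt{2J}<\pi/L$ and
\begin{equation}\label{nosalt}
\lambda N=\sqrt{2J}\tan\bigl(L\sqrt{J/2}\bigr),\qquad U=-2\ln\cos\bigl(L\sqrt{J/2}\bigr).
\end{equation}
The formula printed in \cite{TSH} has an extra factor $2$ inside the logarithm. This factor must be removed, as $U$ tends to $0$ with $N$.

\subsubsection{Case $N\to0$, with $n^->0$ fixed}
By \eqref{squeeze}, both $I$ and $J$ tend to $\lambda n^-/L$. Hence $k'\to0$ and $u_a$ has a nonzero limit. The function $\jsc$ solves
\begin{equation}\label{scode}
y'=\sqrt{(1+y^2)(1+k'^2y^2)},\qquad y(0)=0.
\end{equation}
By continuous dependence on $k'$, we have $\jsc\to\sinh$, $\nc\to\cosh$ and $\dc\to1$, locally uniformly. The large bracket in eq.~\eqref{drop} has a positive limit, so $U\to0$ and
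\begin{equation}\label{smallN}
U\sim\frac{\sqrt J-\sqrt I}{\sqrt J}\left(\frac{k'}2\sinh^2(u_a)+\cosh(u_a)-1\right).
\end{equation}

\subsubsection{Case $u_a\to0$, with $N>0$}
Eq.~\eqref{scode} gives $\sinh s\le\jsc(s)\le\tan s$ for $0\le s<\pi/2$. Thus $\jsc(s)\sim s$ as $s\to0$, uniformly in $k$, and the large bracket in eq.~\eqref{drop} is equivalent to $(1+k')u_a^2/2$. Eq.~\eqref{numbers} gives $\lambda N\sim2\alpha\beta L$. Therefore
\begin{equation}
U\sim k'u_a^2=\alpha\beta L^2=\tfrac12(J-I)L^2\sim\tfrac12\lambda NL.
\end{equation}

\subsubsection{Case $u_a+K\to0$, with $N>0$}
This regime is the same as $N/\sqrt J\to\infty$. Indeed, in the notation of appendix~\ref{a:C}, $u_a+K=\alpha\int_b^\infty dz/(XY)$, where $b=\lambda N/2$ and $z^2\le XY\le\alpha^2+z^2$. This quantity lies between $\arctan(\alpha/b)$ and $\alpha/b$, and $\sqrt{J/2}\le\alpha\le\sqrt{2J}$.

The first integral of eq.~\eqref{ode} factors as
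\begin{equation}\label{first}
\tfrac12u'^2=(e^{-u}-1)(J-Ie^{u}).
\end{equation}
At $x=a$, where $u'=\lambda N$, it reads $e^U=(\lambda N)^2/(2J)+1+(I/J)(1-e^{-U})$. The last term lies in $[0,1]$, hence
\begin{equation}\label{large}
U=2\ln\frac{\lambda N}{\sqrt{2J}}+o(1).
\end{equation}
If $n^-=0$ and $N\to\infty$, then $\sqrt{2J}\to\pi/L$ by eq.~\eqref{nosalt}, and $U=2\ln(\lambda NL/\pi)+o(1)$.

To treat large $n^-$, we use $0\le J-Ie^u\le J$ and eq.~\eqref{first}:
\[
0\le JL-\lambda n^-=\int_a^1(J-Ie^u)\,dx\le\sqrt{\frac J2}\int_a^1\frac{u'\,dx}{\sqrt{e^{-u}-1}}
\le\sqrt{\frac J2}\int_0^\infty\frac{dv}{\sqrt{e^v-1}}=\pi\sqrt{\frac J2}.
\]
Thus $J\sim\lambda n^-/L$ as $n^-\to\infty$, uniformly in $N$. The present regime then means $N^2/n^-\to\infty$, and eq.~\eqref{large} becomes
\begin{equation}\label{salt}
U=2\ln\left(\sqrt{\lambda L}\,\frac N{\sqrt{n^-}}\right)-\ln2+o(1).
\end{equation}
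The leading term is the one found in \cite{TSH}. The condition on $N^2/n^-$ is implicit in the derivation given there. It is not enough that $N$ and $n^-$ be large, since the logarithm could then be negative, whereas $U\ge0$.

\subsection{Summary of the limiting laws}
Table~\ref{t:sum} lists the five regimes, in the order of table~1 of \cite{TSH}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{|c|c|}
\hline
Conditions & $U=u(1)-u(a)$\\ \hline
$n^-=0$, with $J$ given by \eqref{nosalt} & $=-2\ln\cos\bigl(L\sqrt{J/2}\bigr)$\\
$N\to0$, $n^->0$ fixed & $\sim\dfrac{\sqrt J-\sqrt I}{\sqrt J}\left(\dfrac{k'}2\sinh^2(u_a)+\cosh(u_a)-1\right)$\\
$u_a\to0$, $N>0$ & $\sim\frac12\lambda NL$\\
$n^-\to\infty$, $N^2/n^-\to\infty$ & $=2\ln\bigl(N\sqrt{\lambda L/n^-}\bigr)-\ln2+o(1)$\\
$n^-=0$, $N\to\infty$ & $=2\ln(\lambda NL/\pi)+o(1)$\\ \hline
\end{tabular}
\caption{Voltage drop across the electrolyte, for fixed $\lambda$ and $L=1-a$.}\label{t:sum}
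\end{table}

\section{Discussion and concluding remarks}
We have derived the flat steady state of \cite{TSH} from one system of three quadratic equations. The profile comes from adding and subtracting two of them, with no reduction of an elliptic integral to normal form. The cases $I=0$ and $I=J$ are covered by the same computation. The numbers of ions require a single differentiation. The main saving is in existence and uniqueness, where a monotone function of one real variable replaces a minimization in a function space.

The argument also describes how the solution depends on the salt content. At fixed $N>0$, adding pairs of ions strictly increases $\sqrt J+\sqrt I$ and strictly decreases $\sqrt J-\sqrt I$, so the modulus $k$ runs once through $[0,1)$. The strengths can thus be computed by two nested bisections.

The method is tied to flat geometry and to two species of equal valence. In a disk or a ball, the curvature term destroys the conservation of $X^2-Z^2$ and $Y^2-Z^2$, and the variational approach keeps the advantage of generality.

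\section{Appendices}\label{s:app}

\subsection{Definitions of the elliptic functions}\label{a:jac}
Let $0\le k\le1$ and $k^2+k'^2=1$. The relation
\[
s=\int_0^\varphi\frac{d\theta}{\sqrt{1-k^2\sin^2\theta}}
\]
is an increasing bijection between $|\varphi|<\pi/2$ and $|s|<K$, where $K\in(0,\infty]$ is the value of the integral at $\varphi=\pi/2$. One sets $\sn=\sin\varphi$, $\cn=\cos\varphi$, $\dn=\sqrt{1-k^2\sin^2\varphi}=d\varphi/ds$ and $E(s)=\int_0^s\dn^2$, together with
\begin{equation}\label{quot}
\jsc=\tan\varphi,\qquad
\nc=\frac1{\cn}=\sqrt{1+\jsc^2},\qquad
\dc=\frac{\dn}{\cn}=\sqrt{1+k'^2\jsc^2}.
\end{equation}
Thus $\jsc$ is an odd increasing bijection from $(-K,K)$ onto $\mathbb R$, and the chain rule gives
\begin{equation}\label{rules}
\jsc'=\dc\,\nc,\qquad \nc'=\jsc\,\dc,\qquad \dc'=k'^2\jsc\,\nc.
\end{equation}

\subsection{Integration of the steady equation: proof of (A)}\label{a:A}
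For $s=\alpha(x-1)\in(-K,K)$, we define
\[
X=\alpha\dc(s),\qquad Y=\beta\nc(s),\qquad Z=-\beta\jsc(s),\qquad u(x)=2\int_1^xZ.
\]
By \eqref{rules}, the derivatives with respect to $x$ are
\begin{equation}\label{top}
X'=-YZ,\qquad Y'=-XZ,\qquad Z'=-XY.
\end{equation}
The first two equations give $(X\pm Y)'=\mp\frac12u'\,(X\pm Y)$. At $x=1$, the values of $X\pm Y$ are $\alpha+\beta=\sqrt{2J}$ and $\alpha-\beta=\sqrt{2I}$. Hence
\begin{equation}\label{roots}
X+Y=\sqrt{2J}\,e^{-u/2},\qquad X-Y=\sqrt{2I}\,e^{u/2}.
\end{equation}
The third equation then gives
\[
u''=-2XY=\tfrac12(X-Y)^2-\tfrac12(X+Y)^2=Ie^u-Je^{-u}.
\]
Since $u(1)=u'(1)=0$, the function $u$ is the unique solution of the initial value problem \eqref{ode}. The first relation in \eqref{roots} is formula \eqref{profile}.

If $\beta=0$, then $K=\infty$ and $u=0$. Otherwise $|u'|=2|Z|\to\infty$ as $s\to\pm K$, so the solution cannot be continued. In both cases it is defined on $[a,1]$ exactly when $\alpha L<K$, which is \eqref{adm}.

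Finally, let $\beta>0$ and $\alpha L=K$. As $x\downarrow a$, we have $X\sim Y\sim Z\to\infty$ by \eqref{quot}. Thus $(1/Z)'=XY/Z^2\to1$ and $Z\sim1/(x-a)$. By \eqref{roots}, $Je^{-u}\sim2/(x-a)^2$. This is the stated singularity, and it is not integrable.

\subsection{From the strengths to the numbers of ions: proof of (B)}\label{a:B}
By \eqref{top} and \eqref{roots}, $Je^{-u}-Ie^u=-2Z'$ and $Je^{-u}+Ie^u=X^2+Y^2$. The two conditions \eqref{mass} are therefore equivalent to
\begin{equation}\label{sumdiff}
\lambda(n^+-n^-)=2Z(a),\qquad \lambda(n^++n^-)=\int_a^1(X^2+Y^2)\,dx.
\end{equation}
By definition, $2Z(a)=-\alpha k'g(u_a)$. Next, $\sn'=\cn\,\dn$ and \eqref{rules} give $(\sn\,\dc)'=\dn^2+k'^2\jsc^2$, so that
\[
-f'(s)=1+k'^2+2k'^2\jsc^2(s)=\dc^2(s)+k'^2\nc^2(s)=\frac{X^2+Y^2}{\alpha^2}.
\]
Since $f(0)=0$ and $ds=\alpha\,dx$, the integral in \eqref{sumdiff} equals $\alpha f(u_a)$. This proves \eqref{numbers}.

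\subsection{From the numbers of ions to the strengths: proof of (C)}\label{a:C}
By \eqref{numbers}, $\beta$ must have the sign of $N=n^+-n^-$. If $N=0$, then $\beta=0$ and $u=0$, and $I=J=\lambda n^+/L$ is the one solution.

Let $N>0$ and $b=\lambda N/2$. The pairs $0\le I<J$ correspond bijectively to the pairs $\alpha\ge\beta>0$. As $x$ decreases from $1$ to $1-K/\alpha$, the function $Z$ increases from $0$ to $\infty$, and we take its value $z$ as the variable. By \eqref{quot} and \eqref{top},
\[
X=\sqrt{\alpha^2+z^2},\qquad Y=\sqrt{\beta^2+z^2},\qquad dx=-\frac{dz}{XY}.
\]
Condition \eqref{adm} and the first equation of \eqref{sumdiff} say together that $Z$ reaches the value $b$ at distance $L$ from $x=1$. The whole problem is thus equivalent to the two equations
\begin{align}
\int_0^b\frac{dz}{\sqrt{(\alpha^2+z^2)(\beta^2+z^2)}}&=L,\label{width}\\
\int_0^b\left(\frac XY+\frac YX\right)dz&=2b+2\lambda n^-.\label{content}
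\end{align}

For each $\alpha>0$, the left side of \eqref{width} decreases continuously and strictly from $\infty$ to $0$ as $\beta$ runs through $(0,\infty)$. The limit $\infty$ comes from the divergence of $\int_0^b dz/z$. So \eqref{width} has exactly one root $\beta=h(\alpha)$. The integral also decreases strictly in $\alpha$, so $h$ is strictly decreasing. It is symmetric in $\alpha$ and $\beta$, so $h(h(\alpha))=\alpha$. Hence $h$ is a decreasing bijection of $(0,\infty)$, and in particular it is continuous. It has one fixed point $\alpha_0$, and the condition $\alpha\ge\beta$ becomes $\alpha\ge\alpha_0$.

Now put $\beta=h(\alpha)$ and let $\alpha$ increase from $\alpha_0$. For each $z$, $X$ increases and $Y$ decreases, so the ratio $X/Y$ increases strictly from $1$. Since $r+1/r$ increases strictly for $r\ge1$, the left side of \eqref{content} increases continuously and strictly from $2b$. It is unbounded, because $X/Y\ge\alpha^2/(XY)$ and \eqref{width} show that it is at least $\alpha^2L$. It therefore takes the value $2b+2\lambda n^-$ exactly once. This proves (C).

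\end{document}
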